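# Exact Asymptotics of Attention with a Trained Value Matrix, and a Proof of the Positional-to-Semantic Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui, Behrens, Krzakala and Zdeborová predicted the global minimum of the empirical risk of a low-rank attention layer in the proportional limit. Their prediction is heuristic, assumes replica symmetry, and keeps the value matrix equal to the identity. We prove a variational formula for the limiting training loss, summary statistics and test error when a full $d\times d$ value matrix is trained jointly with the queries and keys. It holds at every sample complexity, for every bounded continuous attention map, and for anisotropic, correlated tokens. It needs no stability condition and also covers frozen values. For rank-one dot-product attention on two tokens, we deduce that the replica-symmetric prediction is never exact unless the minimizer vanishes. We prove that a sharp first-order transition between positional and semantic learning nevertheless occurs, for small token variance and near the end of the phase boundary. We locate this transition and show that its direction reverses below a critical ridge strength.

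## 1 Introduction

An attention layer can mix tokens according to where they are or according to what they contain. Which of these mechanisms it learns depends on the task and on the amount of data. Cui et al. [1] proposed a model in which this choice can be computed. Their main result (Result 4.2 there) describes the global minimum of the training loss by self-consistent equations. Solving these numerically, they found a jump from a positional to a semantic minimum.

Three questions remain. The equations rest on a replica-symmetric ansatz, which need not hold for a non-convex loss. The transition is observed but not proved. Finally, the value matrix is frozen. A trained $d\times d$ value matrix appears in [1] only in experiments. It brings $d^2$ further parameters, so the layer no longer depends on its weights through finitely many projections of the data.

Our contributions are the following.

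- We determine the limit of the global minimum, with a **trained full-rank value matrix** or with frozen values, **without assuming replica symmetry** (Theorem 4.2).
- Eliminating the value matrix leaves a risk that is not a sum over samples. We treat it through an **asymptotic min–max theorem** for non-convex empirical risks (Theorem 4.3).
- For the dot-product model of [1], we show that the replica-symmetric formula is not exact (Proposition 5.1). We then **prove the phase transition** in an open range of parameters (Theorem 5.2).

Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 state the results, and Section 6 their limitations. Proofs are in the appendices.

## 2 Related work

**Theory of attention.** The calculation of [1] was extended heuristically to sequence multi-index models in [2]. There all trained matrices have bounded rank. Arnaboldi et al. [3] study positional and semantic minima of the population loss, and the one selected by online SGD. Our transition concerns the empirical risk and is driven by the number of samples.

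**Non-convex risk minimization.** Vilucchio et al. [4] prove the replica-symmetric formula for generalized linear models under weak convexity and replicon conditions. Montanari and Saeed [5] describe the local minima at large sample complexity for losses with bounded curvature. The softmax loss is not weakly convex (Appendix C.2). Montanari and Zhou [6] conjecture a Parisi formula for isotropic multi-index models. Our functionals (3) and (4) are multi-token, anisotropic versions of theirs.

**Spin glasses and perceptrons.** The closest rigorous result is the free energy of the spherical perceptron [7], which has one weight vector and isotropic patterns; see also [8]. Non-convex Gaussian spin glasses are solved in [9, 10]. Our lower bound adapts Mourrat's contact-point argument [11] in the form used in [7], with the sample density as time and an order property of the one-sample functional. It also uses Panchenko's synchronization theorem [13]. For the upper bound we replace the cavity computation of [7] by an interpolation between samples and random linear equations. This interpolation also handles a maximum of several risks.

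## 3 Low-rank attention model

**Input data.** A sentence $x\in\mathbb R^{L\times d}$ has independent columns $x_{\cdot i}\sim\mathcal N(0,C_i)$. In a common eigenbasis, the jointly diagonalizable token covariances of [1] correspond to diagonal $C_i$. Non-diagonal $C_i$ give correlated tokens.

**Target and attention layer.** Let $\mathtt T$ and $\mathtt S$ be bounded continuous maps with values in $\mathbb R^{L\times L}$. Let $p\in\mathbb R^{L\times d}$ be fixed positional encodings. The target and the model are
$$y(x)=\mathtt T[xW_\star]\,x,\qquad f_{W,U}(x)=\mathtt S[(x+p)W]\,(x+p)\,U .$$
Here $W_\star\in\mathbb R^{d\times r_\star}$, $W\in\mathbb R^{d\times r}$, and $U\in\mathbb R^{d\times d}$ is the value matrix. Our $W$ is $Q/\sqrt d$ in the notation of [1]. Untied queries and keys are included by placing them side by side in $W$.

**Empirical risk minimization.** Given $n$ independent sentences and $\lambda,\lambda'>0$, we minimize
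$$\mathcal R(W,U)=\frac1{2d^2}\sum_{\mu=1}^n\|y(x^\mu)-f_{W,U}(x^\mu)\|^2+\frac\lambda2\|W\|^2+\frac{\lambda'}{2d}\|U\|^2, \tag{1}$$
with Frobenius norms. In the *frozen* model, $U=I$ and the last term is dropped. Then (1) is $1/d$ times the objective of [1]. The test error is $\epsilon_g=\frac1{dL}\mathbb E_x\|y(x)-f_{W,U}(x)\|^2$. We write $z^\mu=(x^\mu+p)W$ and $u^\mu=x^\mu W_\star$.

## 4 Exact characterization of the training loss

**High-dimensional limit.** We let $n/d\to\alpha\in(0,\infty)$ with $L,r,r_\star$ fixed.

**Assumption 4.1.** The coordinates split into $K$ classes of sizes $d_k$, with $d_k/d\to\nu_k>0$. On class $k$, $C_i$ equals a fixed matrix $G_k$. On each class, the Gram matrix of the rows of $p$ and the columns of $W_\star$ converges.

General spectra are treated in Corollary 4.4. A subscript $k$ denotes restriction to class $k$. By polar decomposition there are matrices $E_k\in\mathbb R^{d_k\times e}$ with orthonormal columns, and fixed $e,\tau_k,\pi_k$, such that $p_k=\tau_kE_k^\top+o(1)$ and $W_{\star,k}=E_k\pi_k+o(1)$.

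**Summary statistics.** We describe $(W,U)$ by $\vartheta=(a_k,q_k,\kappa_k,\rho_k)_{k\le K}$, where
$$a_k=E_k^\top W_k,\quad q_k=W_k^\top W_k-a_k^\top a_k,\quad \kappa_k=\frac1{d_k}\sum_{i\in k}U_{ii},\quad \rho_k=\frac1d\sum_{i\in k}\sum_{j\le d}(U_{ij}-\kappa_k\delta_{ij})^2 .$$
Thus $q_k\succeq0$ and $\rho_k\ge0$. Let $\xi_k\in\mathbb R^{L\times e}$ be independent, with i.i.d. $\mathcal N(0,G_k)$ columns. Set
$$u=\sum_k\xi_k\pi_k,\qquad \bar z=\sum_k(\xi_k+\tau_k)a_k,\qquad [M]=\sum_kG_k\otimes M_k . \tag{2}$$
For a family $M=(M_k)$ of $r\times r$ matrices, $[M]$ acts on $\mathbb R^{L\times r}$. Throughout, $g$ is a standard Gaussian vector.

**The functional.** A *trial* $\mathsf t$ for $q$ consists of:

- levels $0=\zeta_0<\zeta_1<\dots<\zeta_J$, with $J\ge0$;
- increments $\Delta_{k,j}\succeq0$ with $\sum_{j=0}^J\Delta_{k,j}=q_k$;
- matrices $V_k\succ0$.

For bounded continuous $\phi(z,u)$, define
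$$\begin{aligned}
f_{J+1}(z)&=\mathcal M_V\phi(z,u):=\inf_h\big\{\phi(z+[V]^{1/2}h,u)+\tfrac12|h|^2\big\},\\
f_j(z)&=-\zeta_j^{-1}\log\mathbb E_g\exp\big(-\zeta_jf_{j+1}(z+[\Delta_j]^{1/2}g)\big),\qquad \Psi_\phi(\mathsf t)=\mathbb E f_0(\bar z).
\end{aligned}\tag{3}$$
The step $j=0$ is a plain expectation. With $\Lambda_{k,j}=V_k+\sum_{i\ge j}\zeta_i\Delta_{k,i}$, let
$$\mathcal C_k(\mathsf t)=\frac12\operatorname{tr}(\Lambda_{k,1}^{-1}\Delta_{k,0})+\sum_{j=1}^J\frac1{2\zeta_j}\log\frac{\det\Lambda_{k,j}}{\det\Lambda_{k,j+1}},\qquad \mathcal C=\sum_k\nu_k\mathcal C_k. \tag{4}$$

The value matrix enters through an effective loss. For $v\in(0,\infty)^K$, put $G_v=\sum_kv_kG_k$. With $S=\mathtt S[z]$ and $T=\mathtt T[u]$, let
$$D_\vartheta(z,u)=\sum_k\Big(\nu_k(T-\kappa_kS)G_k(T-\kappa_kS)^\top+\rho_kSG_kS^\top\Big),\qquad
\ell_{\vartheta,v}=\frac12\operatorname{tr}\big[(I+SG_vS^\top)^{-1}D_\vartheta\big].$$
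Finally,
$$\mathcal E(\vartheta)=\frac\lambda2\sum_k(\|a_k\|^2+\operatorname{tr}q_k)+\frac{\lambda'}2\sum_k(\nu_k\kappa_k^2+\rho_k)
+\sup_{v,\mathsf t}\Big\{\alpha\Psi_{\ell_{\vartheta,v}}(\mathsf t)-\mathcal C(\mathsf t)-\sum_k\frac{\nu_k\rho_k}{2v_k}\Big\}. \tag{5}$$
In the frozen model, set $\kappa_k=1$, $\rho_k=0$, $v=0$, and drop the second and the last sums.

**Theorem 4.2.** *Under Assumption 4.1, for trained or frozen values, $\mathcal E$ is continuous and attains its minimum. The following hold in probability, uniformly over the global minimizers of (1), whose statistics we denote by $\hat\vartheta$.*

1. *The training loss satisfies $\min\mathcal R\to\min\mathcal E$.*
2. *The distance from $\hat\vartheta$ to $\operatorname{argmin}\mathcal E$ tends to $0$.*
3. *The test error is $\epsilon_g=\frac1L\mathbb E\operatorname{tr}D_\vartheta(\bar z+[q]^{1/2}g,u)\big|_{\vartheta=\hat\vartheta}+o(1)$.*

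To compare with [1], take frozen values and keep only trials with $J=0$. The stationarity conditions in $(a,q,V)$ are then the self-consistent equations of [1]. The value of the functional is their training loss, up to the weight-independent constant that they subtract. So their prediction is the lowest level of (5).

The proof first eliminates $U$, uniformly over all possible attention matrices. What remains is a supremum over $v$ of empirical risks in $W$. The next theorem exchanges this supremum with the non-convex minimization.

**Theorem 4.3.** *Under Assumption 4.1, fix $(a,q)$ and bounded continuous $\phi_1,\dots,\phi_I$. Then, in probability,*
$$\min_{W\text{ with statistics }(a,q)}\ \max_{i\le I}\ \frac1d\sum_{\mu=1}^n\phi_i(z^\mu,u^\mu)\ \longrightarrow\ \sup_{\eta,\mathsf t}\big\{\alpha\Psi_{\eta\cdot\phi}(\mathsf t)-\mathcal C(\mathsf t)\big\},$$
*where $\eta$ ranges over probability vectors and $\eta\cdot\phi=\sum_i\eta_i\phi_i$.*

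**Corollary 4.4.** *Suppose that the $C_i$ are bounded, and that the empirical law of $(C_i,\sqrt d\,p_{\cdot i},\sqrt d\,(W_\star)_{i\cdot})$ converges together with its second moments. Suppose also that all $C_i$ lie within $o(1)$ of the limiting support. Round the $C_i$ by at most $\delta$ so that Assumption 4.1 holds, and let $\mathcal E_\delta$ be the resulting functional. Then $\min\mathcal R\to\lim_{\delta\to0}\min\mathcal E_\delta$ in probability.*

## 5 Positional-to-semantic phase transition

**Rank-one dot-product attention.** We now take the example of [1], with frozen values, $L=2$, $r=r_\star=1$ and $C_i=\sigma^2I_2$. The rows of $p$ are $p_1$ and $-p_1$, where $p_1$ and $W_\star$ are asymptotically orthonormal. With the softmax taken along rows,
$$\mathtt S[z]=\operatorname{softmax}(zz^\top),\qquad \mathtt T[u]=(1-\omega)\,\mathtt S[u]+\frac\omega2\begin{pmatrix}1+\gamma&1-\gamma\\1-\gamma&1+\gamma\end{pmatrix}.$$
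Here $\omega\in[0,1]$ and $\gamma\in(0,1]$; the choice in [1] is $\gamma=0.2$. The statistics are the positional overlap $m=\langle W,p_1\rangle$, the semantic overlap $\theta=\langle W,W_\star\rangle$, and $b=\sqrt q$.

**Proposition 5.1.** *Let $\sigma,\alpha,\lambda>0$ and $\omega$ be arbitrary. Every nonzero minimizer of $\mathcal E$ has $b>0$. At a point with $b>0$, no trial with $J=0$ attains the supremum in (5).*

Hence, when the minimizer is nonzero, the statistics and the training loss predicted in [1] cannot both be exact.

**The transition.** Call the model *positional* if every minimizer of $\mathcal E$ has $\theta=0$ and $|m|\ge\sigma$. Call it *semantic* if every minimizer has $m=0$ and $|\theta|\ge1$. By Theorem 4.2, these properties pass to the empirical minimizers as $d\to\infty$.

**Theorem 5.2.** *Fix $\gamma$. For every small enough $\sigma$ there are constants $\omega_\infty,\lambda_\star,C_\sigma>0$, satisfying*
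$$\omega_\infty\sim\frac{\sigma^2}{\gamma},\qquad\lambda_\star\sim\frac{\sigma^6}{80},\qquad C_\sigma\sim\frac1{\gamma\sigma^4}\qquad(\sigma\to0),$$
*with the following property. For each $\lambda>0$ with $\lambda\ne\lambda_\star$ there is $\alpha_0$ such that, for every $\omega$ close enough to $\omega_\infty$ with $(\lambda-\lambda_\star)(\omega_\infty-\omega)>0$, there is a threshold $\alpha_c>\alpha_0$ as follows.*

1. *If $\lambda>\lambda_\star$, the model is positional for $\alpha_0\le\alpha<\alpha_c$ and semantic for $\alpha>\alpha_c$.*
2. *If $\lambda<\lambda_\star$, it is semantic for $\alpha_0\le\alpha<\alpha_c$ and positional for $\alpha>\alpha_c$.*
3. *As $\omega\to\omega_\infty$, $\alpha_c\sim C_\sigma(\lambda-\lambda_\star)/(\omega_\infty-\omega)$.*

Two effects compete at finite $\alpha$. The ridge favours the positional minimum, which has the smaller norm. Overfitting lowers the training loss slightly more at the semantic minimum. The two balance at $\lambda_\star$.

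## 6 Limitations

The data are Gaussian, $L$ and the query–key rank are bounded, and the token covariances commute. Corollary 4.4 adds boundedness, moment and no-outlier conditions to the assumption of [1]. Formula (5) is dimension-free, but its supremum runs over any number of levels. Theorem 5.2 concerns frozen values, small $\sigma$ and large $\alpha_c$. It does not certify the transition at the parameters plotted in [1], although Theorem 4.2 and Proposition 5.1 apply there. We prove nothing about training dynamics.

## Conclusion

The global minimum of a low-rank attention layer can be computed exactly even when a full value matrix is trained. In the dot-product example, replica symmetry fails, but the positional-to-semantic transition survives. Non-commuting covariances and the phase diagram with trained values are natural next problems.

## References

[1] H. Cui, F. Behrens, F. Krzakala, L. Zdeborová. A phase transition between positional and semantic learning in a solvable model of dot-product attention. arXiv:2402.03902.

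[2] H. Cui. High-dimensional learning of narrow neural networks. arXiv:2409.13904.

[3] L. Arnaboldi, B. Loureiro, L. Stephan, F. Krzakala, L. Zdeborová. Asymptotics of SGD in sequence-single index models and single-layer attention networks. arXiv:2506.02651.

[4] M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot, F. Krzakala. Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003.

[5] A. Montanari, B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

[6] A. Montanari, K. Zhou. Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573.

[7] OpenAI. The free energy of the spherical random perceptron. Preprint, github.com/openai/math, September 2026.

[8] H.-B. Chen, J.-C. Mourrat. On Hamilton–Jacobi equations and perceptron models. arXiv:2611.20870.

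[9] H.-B. Chen, J.-C. Mourrat. Free energy of non-convex multi-species spherical spin glasses. arXiv:2609.32710.

[10] H.-B. Chen, F.-H. Ho, V. Issa. Free energy of non-convex vector spin glasses. arXiv:2610.18744.

[11] J.-C. Mourrat. Nonconvex interactions in mean-field spin glass models. *Probab. Math. Phys.* 2 (2021).

[12] D. Panchenko. *The Sherrington–Kirkpatrick Model.* Springer, 2013.

[13] D. Panchenko. Free energy in the mixed $p$-spin models with vector spins. *Ann. Probab.* 46 (2018).

[14] S. Wagner, R. Couillet, M. Debbah, D. Slock. Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback. *IEEE Trans. Inf. Theory* 58 (2012).

[15] A. Auffinger, W.-K. Chen. The Parisi formula has a unique minimizer. *Comm. Math. Phys.* 335 (2015).

[16] J. de Almeida, D. Thouless. Stability of the Sherrington–Kirkpatrick solution of a spin glass model. *J. Phys. A* 11 (1978).

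## Appendix A. Proof of Theorem 4.3

### A.1 Reductions

Let $X\in\mathbb R^{nL\times d}$ stack the sentences. Outside an exponentially unlikely event, $\|X\|_{\rm op}\le C\sqrt d$. On bounded sets of $(W,p,W_\star)$, the fields $(z^\mu,u^\mu)_\mu$ are then bounded and Lipschitz in root mean square. For bounded continuous $\phi$ and $\delta>0$,
$$|\phi(y)-\phi(y')|\le\delta(1+|y|^2)+C_\delta|y-y'|^2 .$$
This gives the following fact.

**(E)** On bounded sets, $\frac1d\sum_\mu\phi(z^\mu,u^\mu)$ is equicontinuous in $(W,p,W_\star)$. It also changes uniformly little under bounded, locally uniform approximation of $\phi$.

We may therefore drop the $o(1)$ terms in $p$ and $W_\star$. In this appendix, $W_k\in\mathbb R^{N_k\times r}$ with $N_k=d_k-e$ denotes the component orthogonal to $E_k$, so $W_k^\top W_k=q_k$. A sample has fields $(\bar z+Z(W),u)$, with $(\bar z,u)$ as in (2). The process $Z$ is centred Gaussian and independent of $(\bar z,u)$, with covariance $[R]$, where $R_k=W_k^\top W_k'$.

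By bounded differences it suffices to treat expectations, and $n$ may be replaced by a Poisson variable of mean $\alpha d$. Let $\mathcal N$ be a $\delta$-net of the constraint set, with $\log|\mathcal N|\le Cd\log(1/\delta)$. By (E), minimizing over $\mathcal N$ changes the answer by $o_\delta(1)$.

### A.2 An order on trials

Here we allow $V_k\succeq0$. Set $\Gamma_k^{\mathsf t}(\zeta)=V_k+\sum_j\max(\zeta,\zeta_j)\Delta_{k,j}$.

**Lemma A.1.** *Let $\mathsf t,\mathsf t'$ be trials for the same $q$. If $\Gamma_k^{\mathsf t}\preceq\Gamma_k^{\mathsf t'}$ for all $k$ at every level of $\mathsf t'$, then $\Psi_\phi(\mathsf t)\ge\Psi_\phi(\mathsf t')$.*

*Proof.* The function $\Gamma_k^{\mathsf t}$ is convex with slope at most $q_k$. The function $\Gamma_k^{\mathsf t'}$ is affine between its levels and has slope $q_k$ after the last one. So the inequality holds for all $\zeta\ge0$.

Put both trials on common levels by inserting zero increments. By approximation, assume that $\phi$ is smooth with bounded derivatives. In each trial, replace the step $\mathcal M_V$ by a last level $\zeta=M$ with increment $V/M$. This leaves $\Gamma$ unchanged on $[0,M]$. By Laplace's method it changes $\Psi_\phi$ by $o(1)$ as $M\to\infty$. Now the terminal function is $f_{J+1}=\phi$.

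Interpolate the increments linearly from $\mathsf t$ to $\mathsf t'$. Let $X_0=\bar z$. Let $X_{j+1}-X_j$ have law $\mathcal N(0,[\Delta_j])$ tilted by $e^{-\zeta_j(f_{j+1}(X_{j+1})-f_j(X_j))}$. Differentiating (3) shows that $\nabla f_j(X_j)$ is a martingale. Put $P_0=0$ and $P_j=\mathbb E\nabla f_j(X_j)^{\otimes2}$ for $j\ge1$, so that $\Pi_j=P_{j+1}-P_j\succeq0$. A second differentiation gives
$$\mathbb E\nabla^2f_j(X_j)=\mathbb E\nabla^2f_{j+1}(X_{j+1})-\zeta_j\Pi_j .$$
By the heat equation,
$$2\frac{\partial\Psi_\phi}{\partial[\Delta_j]}=\mathbb E\nabla^2f_{j+1}(X_{j+1})-\zeta_jP_{j+1}=\mathbb E\nabla^2\phi(X_{J+1})-\sum_i\max(\zeta_i,\zeta_j)\Pi_i .$$
Since $\sum_j\dot\Delta_j=(V'-V)/M$, we obtain
$$2\dot\Psi_\phi=O(1/M)-\sum_i\langle[\dot\Gamma(\zeta_i)],\Pi_i\rangle\le O(1/M).$$
Let $M\to\infty$. ∎

### A.3 The enriched model

We use two known facts.

**(F1)** ([12, Chapters 2 and 4]; [7, Section 2.2].) Let $(w_\varsigma)$ be a Ruelle cascade with parameters $0<m_1<\dots<m_J<1$. Let $X_\varsigma$ be a function of root data and of independent Gaussian marks on the path to the leaf $\varsigma$, Lipschitz in the marks. Given the root data, $\log\sum_\varsigma w_\varsigma e^{X_\varsigma}$ has variance bounded in terms of $(m_j)$ only. Its mean is obtained by applying $X\mapsto m_j^{-1}\log\mathbb E_je^{m_jX}$ for $j=J,\dots,1$, where $\mathbb E_j$ averages the mark at depth $j$. Two leaves drawn from the reweighted cascade have common depth $\varsigma\wedge\varsigma'\ge j$ with averaged probability $1-m_j$.

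**(F2)** ([13, Section 5], with [12, Chapter 2].) Let $(R^{ll'})$ be a bounded, weakly exchangeable Gram array of square matrices with constant diagonal. Consider the kernels $C(R)=\prod_i(y_i^\top R^{\circ s}y_i)^{n_i}$, where $s,n_i$ are positive integers, the $y_i$ are rational vectors, and $\circ$ denotes the entrywise power. Suppose that every such kernel satisfies the Ghirlanda–Guerra identities
$$l\,\mathbb E[fC(R^{1,l+1})]=\mathbb Ef\;\mathbb EC(R^{12})+\sum_{l'=2}^l\mathbb E[fC(R^{1l'})]$$
for all bounded functions $f$ of the first $l$ replicas. Then the off-diagonal array has the law of $(\mathsf p(\mathsf u^{ll'}))$. Here $\mathsf p$ is a nondecreasing path with $0\preceq\mathsf p\preceq R^{11}$, and $(\mathsf u^{ll'})$ is the cascade overlap array with uniform marginal on $[0,1]$.

Fix $\epsilon>0$, levels $\zeta_j$, and $\beta>\zeta_J$. Take a cascade with $m_j=\zeta_j/\beta$. The model has parameters $t,t'\ge0$ and $H_{k,j}\succeq0$, and the following independent ingredients.

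- There are $\mathrm{Poisson}(td)$ samples. Put $L_i(W)=\frac1d\sum_\mu\phi_i(z^\mu,u^\mu)$.
- For each $k$ there are $\mathrm{Poisson}(t'N_k)$ standard Gaussian vectors $g_{kl}\in\mathbb R^{N_k}$.
- Each vertex of depth $j\ge0$ carries an $N_k\times r$ matrix with i.i.d. $\mathcal N(0,H_{k,j})$ rows. Let $Y_k(\varsigma)$ be their sum along the path to $\varsigma$.

With the smoothed maximum $\Phi(y)=\epsilon\log\sum_ie^{y_i/\epsilon}$, the energy is
$$\mathcal H(W,\varsigma)=d\,\Phi(L_1,\dots,L_I)+\frac1{2\epsilon}\sum_{k,l}|W_k^\top g_{kl}|^2-\sum_k\sqrt{N_k}\,\langle W_k,Y_k(\varsigma)\rangle .$$

Next we add a perturbation. Let $R=\operatorname{diag}(R_1,\dots,R_K,(\varsigma\wedge\varsigma')/J)$, omitting the last entry if $J=0$. Enumerate the kernels of (F2), normalized to be bounded by $1$. Let $s_d=d^{3/8}$. The family $(P_a)$ consists of the functions $s_dL_i$ and of independent Gaussian processes whose covariances are the first $\lfloor\log d\rfloor$ kernels.

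Each kernel is a polynomial in $\varsigma\wedge\varsigma'$ whose coefficients are positive semidefinite kernels in $W$. So these processes are sums of independent marks along paths, and (F1) applies. Define
$$F=\log\sum_{\varsigma}\frac{w_\varsigma}{|\mathcal N|}\sum_{W\in\mathcal N}e^{-\beta\mathcal H+s_d\sum_ax_aP_a},\qquad
\mathsf e_d(t,t',H)=-\frac1{\beta d}\max_x\Big\{\mathbb EF-4s_d^2\sum_a(x_a-1)^2\Big\}.$$
Here $x_a\in[0,2]$ for the Gaussian terms and $x_a\in\mathbb R$ for the others. The perturbation changes $\mathsf e_d$ by $O(s_d^2\log d/d)=o(1)$, uniformly in $H$.

Consider a path $\mathsf p=(\mathsf p_k)$ and a grid $\Pi=\{0=s_0<\dots<s_M=1\}$ containing the $m_j$. Define a trial $\mathsf t_\Pi^\epsilon$ with levels $\beta s_i$ and $V_k=\epsilon I$. For $i<M$, its partial sum $\Delta_{k,0}+\dots+\Delta_{k,i}$ is the average of $\mathsf p_k$ on $[s_i,s_{i+1}]$, and the total is $q_k$. Let $\mathsf t^0_\Pi$ be the same trial with $V=0$.

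**Lemma A.2.** *Let $(t,t',H)$ vary with $d$ in a bounded set, and let $x$ be a maximizer. Along a subsequence there are a probability vector $\eta$ and a path $\mathsf p$ such that the partial derivatives of $-\mathbb EF/(\beta d)$ satisfy*
$$\partial_t\to\lim_\Pi\Psi_{\eta\cdot\phi}(\mathsf t^0_\Pi),\qquad
\partial_{t'}\to\lim_\Pi\mathcal C(\mathsf t^\epsilon_\Pi),\qquad
\partial_{H_{k,j}}\to-\frac{\nu_k}2\Gamma_k^{\mathsf t^0_\Pi}(\zeta_j).$$
*The limits in $\Pi$ are taken as the mesh tends to zero. The last expression does not depend on $\Pi$.*

*Proof.* **Concentration.** We have $\operatorname{Var}F=O(d)$. Indeed, (F1) bounds the variance given the root data. The Gaussian Poincaré inequality handles the root marks, since the Gaussian part of the exponent has variance $O(d)$. The Poisson Poincaré inequality handles the rest: adding a sample or a vector $g_{kl}$ changes $F$ by an amount with bounded second moment, by Jensen's inequality.

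For a Gaussian term, integration by parts gives $0\le\partial_a\mathbb EF\le2s_d^2x_a$. Hence the maximizer has $x_a\in[1,4/3]$. For the other terms, $|\partial_a\mathbb EF|\le Cs_d^2$, so $x_a$ is bounded. Maximality and convexity now give, for $|y|\le1/2$,
$$0\le\mathbb EF(x+ye_a)-\mathbb EF(x)-y\,\partial_a\mathbb EF(x)\le4s_d^2y^2 .$$
Write $\langle\cdot\rangle$ for the Gibbs average. Letting $y\to0$ gives $\mathbb E\langle(P_a-\langle P_a\rangle)^2\rangle\le8$. Convexity of $F$ in $x_a$ gives
$$\mathbb E|\partial_aF-\partial_a\mathbb EF|\le C(s_d^2y+\sqrt d/y),$$
which is $o(s_d^2)$ for $y=d^{-1/8}$. Therefore $\mathbb E\langle|P_a-\mathbb E\langle P_a\rangle|\rangle=o(s_d)$.

For $P_a=s_dL_i$, this says that $L_i$ concentrates. So $\nabla\Phi(L_1,\dots,L_I)$ converges along a subsequence to a deterministic probability vector $\eta$. For Gaussian $P_a$, integration by parts in $\mathbb E\langle f\,(P_a-\mathbb E\langle P_a\rangle)\rangle=o(s_d)$ gives the identities of (F2) for any limit array. This yields $\mathsf p$.

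**Derivative in $H$.** Gaussian integration by parts gives
$$\partial_{H_{k,j}}\mathbb EF=\tfrac12\beta^2N_k\big(q_k-\mathbb E\langle R_k\mathbf 1_{\varsigma\wedge\varsigma'\ge j}\rangle\big),$$
one-sidedly at the boundary of the cone. In the limit, $R_k$ and $\varsigma\wedge\varsigma'$ are nondecreasing functions of one uniform variable. By (F1), the bracket tends to $q_k-\int_{\zeta_j/\beta}^1\mathsf p_k$, which equals $\Gamma_k^{\mathsf t^0_\Pi}(\zeta_j)/\beta$.

**Derivatives in $t$ and $t'$.** By the Poisson add-one formula, these are
$$-\beta^{-1}\mathbb E\log\langle e^{-\beta\,\eta\cdot\phi(z,u)}\rangle+o(1)\qquad\text{and}\qquad-\sum_k\frac{N_k}{\beta d}\,\mathbb E\log\langle e^{-\beta|W_k^\top g|^2/2\epsilon}\rangle,$$
for a fresh sample and fresh vectors $g$. Each Gibbs average is bounded, and its logarithm is bounded in $L^2$ by Jensen's inequality. Its moments are expectations of continuous functions of finitely many overlaps. So both expressions are continuous in the law of the overlap array.

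We may therefore evaluate them on step approximations of $\mathsf p$. There (F1) gives the recursion (3), in which the remaining diagonal variance is integrated at level $\beta$. For the quadratic loss, step $j$ sends $\frac12z^\top\Lambda_{j+1}^{-1}z$ to
$$\tfrac12z^\top\Lambda_j^{-1}z+\frac1{2\zeta_j}\log\frac{\det\Lambda_j}{\det\Lambda_{j+1}} .$$
Starting from $\Lambda=\epsilon I$, the result is exactly $\mathcal C_k(\mathsf t^\epsilon_\Pi)$. ∎

### A.4 Lower bound

A maximum dominates every mixture, so it suffices to take $I=1$. Fix a trial $\mathsf t$ and use its levels in the cascade. Let $\mathsf t^-$ be the same trial with $V_k$ replaced by $V_k-\epsilon I\succ0$. We first show that, uniformly in $H$,
$$\mathsf e_d(0,0,H)\ge-\sum_k\frac{N_k}d\Big(\mathcal C_k(\mathsf t^-)+\frac12\sum_j\operatorname{tr}\big(H_{k,j}\Gamma_k^{\mathsf t^-}(\zeta_j)\big)\Big)-o(1). \tag{6}$$

Drop the index $k$, and let $\Lambda_j$ refer to $\mathsf t^-$. Put $B_j=\Lambda_1^{-1}+\sum_{i<j}\zeta_iH_i$ and $B=B_{J+1}$. Then
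$$\sqrt N\langle W,Y\rangle\le\tfrac N2\operatorname{tr}(Bq)+\tfrac12\operatorname{tr}(YB^{-1}Y^\top).$$
Insert this bound in the recursion of (F1). The class contributes at most $\beta N\Xi/2$ to $\mathbb EF$, where
$$\Xi=\operatorname{tr}(Bq)+\operatorname{tr}(\Lambda_1H_0)+\sum_{j\ge1}\zeta_j^{-1}\log\frac{\det B_{j+1}}{\det B_j}.$$
Let $\varphi_j=\log\det(B_j\Lambda_j)$ and $\psi_j=\operatorname{tr}(B_j\Lambda_j)-r$. Then $\varphi_j\le\psi_j$ and $\varphi_1=\psi_1=0$. Since $1/\zeta_j$ decreases, summation by parts gives
$$\sum_{j\ge1}\frac{\varphi_{j+1}-\varphi_j}{\zeta_j}\le\sum_{j\ge1}\frac{\psi_{j+1}-\psi_j}{\zeta_j}=\sum_{j\ge1}\big(\operatorname{tr}(H_j\Lambda_{j+1})-\operatorname{tr}(B_j\Delta_j)\big).$$
Now use $B-B_j=\sum_{i\ge j}\zeta_iH_i$ and $\Gamma(\zeta_i)=\Lambda_{i+1}+\zeta_i\sum_{j\le i}\Delta_j$. We get $\Xi\le2\mathcal C_k(\mathsf t^-)+\sum_i\operatorname{tr}(H_i\Gamma^{\mathsf t^-}(\zeta_i))$, which proves (6).

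Next minimize, over $t\in[0,\alpha]$ and all $H$, the function
$$\mathcal G(t,H)=\mathsf e_d(t,0,H)-t\big(\Psi_\phi(\mathsf t)-\epsilon\big)+\sum_{k,j}\frac{N_k}{2d}\operatorname{tr}\big(H_{k,j}\Gamma_k^{\mathsf t}(\zeta_j)\big).$$
By (6), $\mathcal G(0,H)\ge-\mathcal C(\mathsf t^-)+c\epsilon\sum\operatorname{tr}H_{k,j}-o(1)$. Since $\phi$ is bounded, minimizers exist and are bounded uniformly in $d$.

Suppose that a minimizer has $t>0$ for infinitely many $d$. At fixed optimal $x$, the first-order conditions are $\partial_t\mathcal G\le0$ and $\partial_{H_{k,j}}\mathcal G\succeq0$. By Lemma A.2 they give
$$\lim_\Pi\Psi_\phi(\mathsf t^0_\Pi)\le\Psi_\phi(\mathsf t)-\epsilon,\qquad\Gamma_k^{\mathsf t^0_\Pi}(\zeta_j)\preceq\Gamma_k^{\mathsf t}(\zeta_j).$$
This contradicts Lemma A.1. So for large $d$ the minimum is attained at $t=0$. Comparing it with $\mathcal G(\alpha,0)$ gives
$$\liminf_d\mathsf e_d(\alpha,0,0)\ge\alpha\Psi_\phi(\mathsf t)-\alpha\epsilon-\mathcal C(\mathsf t^-).$$
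Also $\mathsf e_d(\alpha,0,0)\le\mathbb E\min_{\mathcal N}L_1+C\beta^{-1}\log(1/\delta)+o(1)$. Let $\beta\to\infty$, and then $\delta,\epsilon\to0$.

### A.5 Upper bound

Take $J=0$ and $H=0$. Run the model with the losses $\tilde\phi_i=\mathcal M_{\epsilon I}\phi_i$. Since $\eta\cdot\tilde\phi\le\mathcal M_{\epsilon I}(\eta\cdot\phi)$,
$$\Psi_{\eta\cdot\tilde\phi}(\mathsf t^0_\Pi)\le\Psi_{\eta\cdot\phi}(\mathsf t^\epsilon_\Pi).$$

The function $\psi_d(\tau)=\mathsf e_d(\alpha\tau,1-\tau,0)$ is uniformly Lipschitz on $[0,1]$. At almost every $\tau$, its derivative is the partial derivative at an optimal $x$. By Lemma A.2,
$$\limsup_d\psi_d'(\tau)\le\mathcal P:=\sup_{\eta,\mathsf t}\{\alpha\Psi_{\eta\cdot\phi}(\mathsf t)-\mathcal C(\mathsf t)\}.$$
Fatou's lemma gives $\psi_d(1)\le\psi_d(0)+\mathcal P+o(1)$.

At $\tau=0$ there are no samples. Choose $W_k$ orthogonal to the first $N_k-r$ vectors $g_{kl}$, or to all of them if there are fewer. The remaining vectors contribute $O(\sqrt d)$ to the expected energy. Moving to the nearest point of $\mathcal N$ gives
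$$\psi_d(0)\le\epsilon\log I+C\delta^2/\epsilon+C\beta^{-1}\log(1/\delta)+o(1).$$
On the other hand, $\psi_d(1)\ge\mathbb E\min_W\max_i\frac1d\sum_\mu\tilde\phi_i(z^\mu,u^\mu)-o(1)$. Let $d\to\infty$, $\beta\to\infty$, $\delta\to0$ and $\epsilon\to0$, in this order. By (E), $\tilde\phi_i$ may be replaced by $\phi_i$ in the last limit. This proves Theorem 4.3. ∎

## Appendix B. Proof of Theorem 4.2

### B.1 Eliminating the value matrix

Let $S_\mu=\mathtt S[z^\mu]$, $T_\mu=\mathtt T[u^\mu]$ and $\mathsf m_W=\frac1d\sum_\mu\delta_{(S_\mu,T_\mu)}$. This measure lives on a fixed compact set. Viewing $\ell_{\vartheta,v}$ as a function of $(S,T)$, put
$$h(\mathsf m;\kappa,\rho,v)=\int\ell_{\vartheta,v}\,d\mathsf m-\sum_k\frac{\nu_k\rho_k}{2v_k},\qquad
\mathcal V(\mathsf m;\kappa,\rho)=\sup_vh+\frac{\lambda'}2\sum_k(\nu_k\kappa_k^2+\rho_k).$$

We record two properties. First, $\ell_{\vartheta,v}$ and $h$ are concave in $(1/v_k)_k$, because
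$$y^\top(I+SG_vS^\top)^{-1}y=\min_{(y_k)}\Big\{\big|y-\textstyle\sum_kSG_k^{1/2}y_k\big|^2+\sum_k|y_k|^2/v_k\Big\}.$$
Second, for bounded $(\kappa,\rho)$, clipping $v$ to $[1/M,M]^K$ lowers $h$ by at most $C/M$. So $\sup_vh$ is a uniform limit of maxima over finitely many $v$. In particular it is jointly continuous. It is also nonnegative, as $v\to\infty$ shows.

**Lemma B.1.** *Let $U_W$ minimize $\mathcal R(W,\cdot)$. With probability tending to one, uniformly in $W$, the norm $\|U_W\|_{\rm op}$ is bounded and*
$$\mathcal R(W,U_W)-\tfrac\lambda2\|W\|^2=\min_{\kappa,\rho}\mathcal V(\mathsf m_W;\kappa,\rho)+o(1)=\mathcal V\big(\mathsf m_W;\kappa(U_W),\rho(U_W)\big)+o(1).$$

*Proof.* Let $\mathbf S,\mathbf T$ be block diagonal with blocks $S_\mu,T_\mu$, and let $\tilde X$ stack the matrices $x^\mu+p$. The norm bound follows from the ridge regression formula. We identify $\nu_k$ with $d_k/d$, which is harmless by continuity. For $\lambda_k>0$ and $c_k\in\mathbb R$, consider
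$$\mathcal L=\min_U\Big\{\frac{\|\mathbf TX-\mathbf S\tilde XU\|^2}{2d^2}+\frac1d\sum_k\sum_{i\in k}\Big(\frac{\lambda_k}2\|U_{i\cdot}\|^2+c_kU_{ii}\Big)\Big\}.$$
Write $\lambda_i,c_i$ for the values on the class of $i$, and $\tilde X_i$ for the $i$-th column. Completing the square gives
$$\mathcal L=\frac{\operatorname{tr}(Y^\top\mathbf GY)}{2d^2}-\sum_k\frac{\nu_kc_k^2}{2\lambda_k},\qquad
\mathbf G=\Big(I+\sum_i\frac{\mathbf S\tilde X_i\tilde X_i^\top\mathbf S^\top}{\lambda_id}\Big)^{-1}, \tag{7}$$
where $Y=\mathbf TX+\mathbf S\tilde X\operatorname{diag}(c_i/\lambda_i)$. The matrix $\tilde X-X$ has rank at most $L$ and norm $O(\sqrt d)$. So setting $p=0$ in (7) changes $\mathcal L$ by $O(1/d)$, and we do so.

**Step 1: deterministic attention matrices.** We use the following consequence of [14, Theorem 1]. Let $y_i\sim\mathcal N(0,\Theta_i)$, $i\le d$, be independent, of dimension proportional to $d$, with $\|\Theta_i\|_{\rm op}$ bounded. For deterministic $B$ of bounded norm, almost surely,
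$$\tfrac1d\operatorname{tr}B\Big(I+\tfrac1d\sum_iy_iy_i^\top\Big)^{-1}-\tfrac1d\operatorname{tr}B\bar{\mathbf G}\to0,\qquad \bar{\mathbf G}=\Big(I+\frac1d\sum_i\frac{\Theta_i}{1+e_i}\Big)^{-1},$$
where $(e_i)$ is the nonnegative solution of $e_i=\frac1d\operatorname{tr}\Theta_i\bar{\mathbf G}$.

In our case $\bar{\mathbf G}$ has blocks $(I+S_\mu G_{v^*}S_\mu^\top)^{-1}$. With $\mathsf m=\frac1d\sum_\mu\delta_{(S_\mu,T_\mu)}$, the vector $v^*$ solves
$$v_k^*\big(\lambda_k+A_k(v^*)\big)=\nu_k,\qquad A_k(v)=\int\operatorname{tr}\big[(I+SG_vS^\top)^{-1}SG_kS^\top\big]\,d\mathsf m .$$

The problem $\mathcal L$ separates over the columns of $U$. In column $j$, first minimize over the off-diagonal entries. This leaves
$$\min_\kappa\Big\{\frac1{2d}X_j^\top(\mathbf T-\kappa\mathbf S)^\top\mathbf G^{(j)}(\mathbf T-\kappa\mathbf S)X_j+\frac{\lambda_j}2\kappa^2+c_j\kappa\Big\},$$
where $\mathbf G^{(j)}$ omits column $j$ and is independent of $X_j$. The quadratic forms are within $O(d^{-1/2})$ of their conditional means in $L^2$, and $\mathbf G^{(j)}-\mathbf G$ has rank one. Averaging over $j$ gives, in probability,
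$$\mathcal L=\min_\kappa\Big\{h(\mathsf m;\kappa,0,v^*)+\sum_k\nu_k\big(\tfrac12\lambda_k\kappa_k^2+c_k\kappa_k\big)\Big\}+o(1).$$

**Step 2: variational form.** We have
$$h(\mathsf m;\kappa,\rho,v)+\sum_k\frac{\lambda_k\rho_k}2=h(\mathsf m;\kappa,0,v)+\sum_k\frac{\rho_k}2\Big(\lambda_k+A_k(v)-\frac{\nu_k}{v_k}\Big).$$
This is affine in $\rho\ge0$, concave in $1/v$, and coercive in $\rho$ for large $v$. By the minimax theorem, its $\min_\rho\sup_v$ equals the supremum of $h(\mathsf m;\kappa,0,v)$ over those $v$ with $v_k(\lambda_k+A_k(v))\ge\nu_k$ for all $k$.

Any such $v$ dominates $v^*$. Otherwise $s=\max_kv_k^*/v_k>1$. At a maximizing $k$ we have $A_k(v^*)\ge A_k(sv)\ge A_k(v)/s$. This gives $\nu_k\ge v_k(s\lambda_k+A_k(v))>\nu_k$, a contradiction.

Since $h(\mathsf m;\kappa,0,\cdot)$ is nonincreasing, the supremum is attained at $v^*$. Thus
$$\mathcal L=\min_{\kappa,\rho}\Big\{\sup_vh+\sum_k\Big(\frac{\lambda_k}2(\nu_k\kappa_k^2+\rho_k)+c_k\nu_k\kappa_k\Big)\Big\}+o(1). \tag{8}$$

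**Step 3: uniformity.** Restrict to the convex set on which the underlying standard Gaussian matrix has operator norm at most $C\sqrt d$. There (7) is $C/d$-Lipschitz in that matrix, for the Frobenius norm. It is also $C$-Lipschitz in $(\mathbf S,\mathbf T)$, for the operator norm.

A Lipschitz extension in the Gaussian matrix deviates from its median by $\delta$ with probability at most $2e^{-c\delta^2d^2}$. Steps 1 and 2 apply to every deterministic sequence $(\mathbf S,\mathbf T)$, so they identify the medians uniformly. A $\delta$-net of all $(\mathbf S,\mathbf T)$ has only $e^{O(d\log(1/\delta))}$ points. By a union bound, (8) holds simultaneously for all $(\mathbf S,\mathbf T)$, including those that depend on the data. Taking $\lambda_k=\lambda'$ and $c_k=0$ gives the first equality of the lemma.

**Step 4: statistics.** The function $\mathcal L$ is concave in $(\lambda_k,c_k)_k$. At $(\lambda',0)$ it has the supergradient $\big(\frac12(\nu_k\kappa_k^2+\rho_k),\,\nu_k\kappa_k\big)_k$, evaluated at $U_W$. In these coordinates $D_\vartheta$ is affine and $-\rho_k$ is convex, so $\sup_vh$ is convex. Hence the supergradients of the minimum in (8) are exactly its minimizers.

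Take any sequence of $W$ and a subsequence along which $\mathsf m_W$ converges. By a diagonal argument, (8) holds for all rational $(\lambda_k,c_k)$. Under pointwise convergence of concave functions, limits of supergradients are supergradients. This gives the second equality. ∎

### B.2 Conclusion of the proof

Let $\mathcal E_d(\vartheta)$ be the minimum of $\frac\lambda2\|W\|^2+\mathcal V(\mathsf m_W;\kappa,\rho)$ over $W$ with statistics $(a,q)$. Approximate $\sup_v$ by a maximum over $v^1,\dots,v^I$. Apply Theorem 4.3 to
$$\phi_i=\phi_{v^i},\qquad\phi_v=\ell_{\vartheta,v}-\frac1\alpha\sum_k\frac{\nu_k\rho_k}{2v_k}.$$
By concavity, $\eta\cdot\phi\le\phi_{\bar v}$, where $1/\bar v_k=\sum_i\eta_i/v_k^i$. So mixtures do not exceed the supremum in (5). Any single $v$ may be included among the $v^i$. Hence $\mathcal E_d(\vartheta)\to\mathcal E(\vartheta)$ in probability.

Write the orthogonal components of $W$ as $O_kq_k^{1/2}$, with $O_k$ having orthonormal columns. Then (E) shows that $\mathcal E_d$ is equicontinuous on bounded sets. The convergence is therefore locally uniform, and $\mathcal E$ is continuous. The ridge terms confine all minimizers to a bounded set. Lemma B.1 gives
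$$\min\mathcal R=\min\mathcal E_d+o(1),\qquad\min\mathcal R\ge\mathcal E_d(\hat\vartheta)-o(1).$$
This proves parts 1 and 2.

For a fresh sentence and $\|M\|_{\rm op}\le C$, we have $\frac1dxMx^\top=\frac1d\sum_iM_{ii}C_i+o(1)$ in $L^2$. Apply this with $M=I$, $U$ and $UU^\top$, and note that $\|pU\|=O(1)$. This proves part 3.

In the frozen model, $\max_\mu\|x^\mu x^{\mu\top}/d-\sum_k\nu_kG_k\|\to0$. So (1) equals $\frac1d\sum_\mu\ell_{\vartheta,0}(z^\mu,u^\mu)+\frac\lambda2\|W\|^2+o(1)$, uniformly in $W$. The same argument applies with $I=1$. ∎

*Proof of Corollary 4.4.* Couple the two models by $x_{\cdot i}=C_i^{1/2}g_i$. Rounding changes $X$ by $O(\sqrt{\delta d})$ in operator norm. As in (E), the attention matrices change by $o_\delta(1)$ in mean square. So $\mathcal R$ changes by $o_\delta(1)$, uniformly on $\{\|W\|\le C,\ \|U\|_{\rm op}\le C\}$. This set contains the minimizers of both models. Hence $\min\mathcal E_\delta$ is Cauchy, and $\min\mathcal R$ converges to its limit. ∎

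## Appendix C. Proofs for dot-product attention

### C.1 Coordinates and an expansion

Use the coordinates $(s,t)=(z_1+z_2,\,z_1-z_2)/(\sqrt2\sigma)$, and likewise $(s_\star,t_\star)$ for $u$. Put
$$\chi(y)=\frac2{\sigma^2}\tanh\frac{\sigma^2y}2,\qquad c=\frac{2\omega\gamma}{\sigma^2},\qquad\bar m=\frac{\sqrt2\,m}\sigma,\qquad\tilde\lambda=\frac{8\lambda}{\sigma^6}.$$
The diagonal entries of $\mathtt S[z]$ are $\frac12+\frac{\sigma^2}4\chi(t^2\pm ts)$. Multiply $\mathcal E$ by $8/\sigma^6$ and rescale $\zeta_j$ and $V$ accordingly. The loss becomes
$$\ell(s,t)=\frac12\sum_\pm\Big[\chi(t^2\pm ts)-(1-\omega)\chi(t_\star^2\pm t_\star s_\star)-c\Big]^2 .$$
Moreover $[\Delta]=\Delta I_2$, and with $w=(\bar m,\theta)$,
$$\bar z=\theta\,(s_\star,t_\star)+\bar m\big((0,1)+\sigma g'/\sqrt2\big),$$
where $(s_\star,t_\star)$ and $g'$ are independent standard Gaussians. With $\mathsf n(w)=\sigma^2\bar m^2/2+\theta^2$,
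$$\mathcal E(w,b)=\frac{\tilde\lambda}2\big(\mathsf n(w)+b^2\big)+\sup_{\mathsf t}\{\alpha\Psi-\mathcal C\}.$$

Define $R(w,b)=\mathbb E\ell(\bar z+bg)$ and $\mathsf G(w)=\mathbb E|\nabla\ell(\bar z)|^2$. The loss is invariant under $(s_\star,t_\star)\mapsto-(s_\star,t_\star)$ and under $(t,t_\star)\mapsto-(t,t_\star)$. So $R$, and $\Psi$ for each trial, are even in $\theta$ and in $\bar m$ separately.

Write $\Lambda=\Lambda_1$. Jensen's inequality and $\log y\ge1-1/y$ give
$$\Psi\le R,\qquad\mathcal C\ge b^2/(2\Lambda). \tag{9}$$

**Lemma C.1.** *Fix $\sigma$. Uniformly over bounded $w$, over $\omega$, and over trials with $b>0$ and $\Lambda$ both small,*
$$\Psi=R(w,b)-\tfrac12\Lambda\,\mathsf G(w)+O\big(\Lambda(b+\Lambda)\big). \tag{10}$$
*If moreover $\Lambda\le b$, then*
$$\nabla_w^2\Psi=\nabla_w^2R(w,0)+O(b+\Lambda/b). \tag{11}$$

*Proof.* We use the diffusion representation of the recursion, as in [15]. Condition on the teacher fields and on $\bar z=y$. All constants below grow at most polynomially in $|y|$, because the derivatives of $\ell$ do.

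Let $\zeta(\tau)$ equal $\zeta_j$ on consecutive intervals of length $\Delta_j$ covering $[0,b^2]$. By the Cole–Hopf formula, (3) solves
$$\partial_\tau f+\tfrac12\big(\operatorname{tr}\nabla^2f-\zeta|\nabla f|^2\big)=0,\qquad f(b^2,\cdot)=\mathcal M_V\ell .$$
The terminal function is bounded and Lipschitz. Let $dX=-\zeta M\,d\tau+dB$ with $X_0=y$, where $B$ is a Brownian motion, $M_\tau=\nabla f(\tau,X_\tau)$ and $K_\tau=\nabla^2f(\tau,X_\tau)$. Itô's formula gives
$$dM=K\,dB,\qquad \frac{d}{d\tau}\mathbb EK_\tau=\zeta\,\mathbb EK_\tau^2 .$$

The proximal point $Z$ of $X_{b^2}$ is almost surely unique, and $M_{b^2}=\nabla\ell(Z)$. Thus $Z=y+B_{b^2}-A$, where $A=\int\zeta M\,d\tau+VM_{b^2}$. Also
$$f(0,y)=\mathbb E\Big[\ell(Z)+\frac12\int\zeta|M|^2d\tau+\frac V2|M_{b^2}|^2\Big].$$
Since $M$ is a martingale and $|\nabla\ell(z)|\le C|z|$, we have $\|A\|_{L^k}\le C\Lambda\|Z\|_{L^k}$ for every $k$. For $C\Lambda\le1/2$, this gives $A=O(\Lambda)$ and $M_\tau=\nabla\ell(y)+O(b+\Lambda)$ in every $L^k$. Expanding $\ell(Z)$ around $y+B_{b^2}$ proves (10).

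For (11), let $D=b^2/2$. Since $\zeta$ is nondecreasing, $\zeta\le\Lambda/D$ on $[0,D]$. Also
$$\int_0^D\mathbb E\|K_\tau\|^2d\tau=\mathbb E|M_D-M_0|^2=O(b^2).$$
Hence $\mathbb EK_\tau=K_0+O(\Lambda)$ on $[0,D]$. On the other hand,
$$\int_0^D\mathbb EK_\tau\,d\tau=\mathbb E[\nabla\ell(Z)B_D^\top]=D\,\mathbb E\nabla^2\ell(y+B_{b^2})+O(\Lambda b).$$
So $K_0=\nabla^2\ell(y)+O(b+\Lambda/b)$. As $\bar z$ is linear in $w$, (11) follows. ∎

Multiplying $V$ and all $\zeta_j$ by a factor below $1$ does not decrease $\Psi$. So (10) has the following consequence wherever $\mathsf G$ is bounded away from zero. There is $\epsilon_1>0$ such that, for $b\le\epsilon_1$ and every trial,
$$\Psi\le R-\tfrac14\mathsf G\min(\Lambda,\epsilon_1). \tag{12}$$

### C.2 Proof of Proposition 5.1

Suppose that $(w,0)$ minimizes $\mathcal E$. If $\mathsf G(w)>0$, then (9) and (12) give $\mathcal E(w,b)\le\mathcal E(w,0)-c'b+O(b^2)$ with $c'>0$, a contradiction. So $\mathsf G(w)=0$, and hence $\nabla_wR(w,0)=0$. Stationarity of $\alpha R+\tilde\lambda\mathsf n/2$ then forces $w=0$.

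Now let $q=b^2>0$, and suppose that the trial $(J=0,V)$ is optimal. We apply the stability test of [16]. Let $f=\mathcal M_V\ell$. Let $\mathsf w_j$ be the squared norm of the degree-$j$ Hermite component of $g\mapsto f(\bar z+bg)$, averaged over $(\bar z,u)$. Stationarity in $V$ reads $\alpha\mathbb E|\nabla f|^2=q/V^2$, that is,
$$\alpha\sum_jj\,\mathsf w_j=q^2/V^2 .$$

Consider the trial with $\Delta_0=\varrho q$, $\Delta_1=(1-\varrho)q$ and $\zeta_1\downarrow0$. At $\zeta_1=0$,
$$\partial_{\zeta_1}\Psi=-\tfrac12\sum_j(1-\varrho^j)\mathsf w_j,\qquad\partial_{\zeta_1}\mathcal C=-\frac{q^2(1-\varrho^2)}{4V^2}.$$
Optimality therefore gives $\sum_j(1-\varrho^j)\mathsf w_j\ge\frac12(1-\varrho^2)\sum_jj\,\mathsf w_j$. Equivalently,
$$\sum_j\frac{j(1-\varrho)-(1-\varrho^j)}{(1-\varrho)^2}\,\mathsf w_j\le\frac12\sum_jj\,\mathsf w_j .$$
The terms on the left are nonnegative. Letting $\varrho\uparrow1$, Fatou's lemma yields $\sum_jj(j-1)\mathsf w_j<\infty$. So $f\in H^2_{\rm loc}(\mathbb R^2)$ for almost every $u$. Fix such a $u$.

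The function $\psi(y)=\frac12|y|^2-Vf(y)$ is the Legendre transform of $\varphi(z)=\frac12|z|^2+V\ell(z)$. Suppose that $\psi$ had two subgradients $z_+\ne z_-$ at some point $y_0$. For almost every radius $\varrho$ and unit vector $\mathsf v$, monotonicity would give
$$\big(\nabla\psi(y_0+\varrho\mathsf v)-\nabla\psi(y_0-\varrho\mathsf v)\big)\cdot\mathsf v\ge(z_+-z_-)\cdot\mathsf v .$$
So $\nabla\psi$ would oscillate by a fixed amount on almost every circle around $y_0$. The integral of $\|\nabla^2\psi\|^2$ over the circle of radius $\varrho$ would be at least $c'/\varrho$. This contradicts $\psi\in H^2_{\rm loc}$.

Hence $\nabla\psi$ is continuous. It stays within bounded distance of the identity, so it is onto by Brouwer's theorem. Thus $\varphi$ has a supporting plane at every point, and is convex.

But as $s\to\infty$, the convex functions $y\mapsto\varphi(s,y/s)-s^2/2$ converge to a non-constant quadratic function of $\chi(y)$. This limit is bounded and non-constant on $\mathbb R$, so it is not convex. This contradiction proves the proposition. ∎

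### C.3 Proof of Theorem 5.2

**Step 1: population risk.** The functions $R$ and $\mathsf G$ extend smoothly to $\sigma=0$ at fixed $c$. There
$$\ell=(t^2-t_\star^2-c)^2+(ts-t_\star s_\star)^2 .$$
With $\mathsf q=\theta^2+b^2$, Gaussian moments give
$$R=\bar m^4+7\bar m^2\mathsf q+4\mathsf q^2-2(1+c)(\bar m^2+\mathsf q)-6\theta^2+c^2+2c+4 .$$
At $c=2$ this equals
$$3+(\bar m^2+2\mathsf q-3)^2+3\bar m^2\mathsf q+6b^2 .$$
Up to signs there are two global minima. Both have $b=0$ and a positive definite Hessian. With $\mathsf H=\partial_b^2R$, their data are as follows.

| Well | $w_i$ | $(\partial_t\ell,\ \partial_s\ell)$ | $\mathsf G_i$ | $\mathsf H_i$ | $\mathsf n_i$ |
|---|---|---|---|---|---|
| positional, $i=\mathrm p$ | $(\sqrt3,0)$ | $\sqrt3\,\big(4(1-t_\star^2),\,-2t_\star s_\star\big)$ | $108$ | $30$ | $0$ |
| semantic, $i=\mathrm s$ | $(0,\sqrt{3/2})$ | $\sqrt{3/2}\,\big(t_\star(2t_\star^2+s_\star^2-8),\,t_\star^2s_\star\big)$ | $45$ | $12$ | $3/2$ |

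By the implicit function theorem, both wells persist for $(c,\sigma)$ near $(2,0)$. By evenness they stay on their axes. Let $R_i$ be their depths, and let $\delta=R_{\rm p}-R_{\rm s}$. At $\sigma=0$, $\delta=3-3c^2/4$. So for small $\sigma$, $\delta$ has a simple zero $c_\infty$. As $\sigma\to0$, $c_\infty\to2$ and the slope there tends to $-3$. Put $\omega_\infty=c_\infty\sigma^2/(2\gamma)$.

Fix such a $\sigma$. At $c=c_\infty$, the wells are the only minima of $R$ on the ball $|(w,b)|\le40$. Choose small closed balls $\mathcal B_i$ centred at them, on which $R$ is strongly convex and (12) holds. All estimates below are uniform for $c$ near $c_\infty$.

**Step 2: localization.** Let $\varrho=|(w,b)|\ge40$, and assume $\bar m,\theta\ge0$ by symmetry. The $t$-coordinate of $\bar z+bg$ is $\bar m+\theta t_\star+b'g''$, where $b'\ge b$ and $g''$ is an independent standard Gaussian. Consider the event
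$$\{\tfrac12\le t_\star\le1,\ |s_\star|\le1,\ g''\ge\tfrac12\}.$$
It has probability above $0.03$, and on it this coordinate is at least $\varrho/2$.

For $\sigma$ small, $\chi(100)\ge50$. So on the same event, $\ell(s,t)\ge45^2/2>1000$ whenever $|t|\ge10$. The trial $J=0$, $V=\varrho^2/32000$ therefore gives $\mathcal E\ge30\alpha-16000$. Since $\min\mathcal E\le4\alpha+O(1)$, such points are excluded for large $\alpha$.

On the ball $\varrho\le40$, $\mathcal E/\alpha\to R$ uniformly. This follows from (9) and the trial $J=0$, $V=\alpha^{-1/2}$. So for large $\alpha$, every minimizer lies in $\mathcal B_{\rm p}\cup\mathcal B_{\rm s}$, up to signs. Let $e_i(\alpha)=\min_{\mathcal B_i}\mathcal E$.

**Step 3: the two branches.** At a point of $\mathcal B_i$ with $b>0$, call a trial *good* if its value is at least that of $J=0$, $V=b/\sqrt{\alpha\mathsf G}$. By (10) and (12), good trials have $\Lambda=O(b/\sqrt\alpha)$. By (9) and (10), their value is at most
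$$\alpha R-\frac{\alpha\Lambda\mathsf G}2-\frac{b^2}{2\Lambda}+O(\sqrt\alpha\,b^2),$$
with equality when $J=0$. Consequently
$$\sup_{\mathsf t}\{\alpha\Psi-\mathcal C\}=\alpha R-b\sqrt{\alpha\mathsf G}+O(\sqrt\alpha\,b^2),\qquad
\Lambda=\frac{b\,(1+O(\sqrt b))}{\sqrt{\alpha\mathsf G}}\ \text{ for good trials.} \tag{13}$$

Comparison with $(w_i,0)$ shows that minimizers on $\mathcal B_i$ have $|w-w_i|+b=O(\alpha^{-1/2})$. Expanding $R$ to second order in (13) then gives, as $\alpha\to\infty$,
$$\sqrt\alpha\,(w-w_i)\to0,\qquad\sqrt\alpha\,b\to\frac{\sqrt{\mathsf G_i}}{\mathsf H_i},\qquad
e_i=\alpha R_i+\frac{\tilde\lambda\mathsf n_i}2-\frac{\mathsf G_i}{2\mathsf H_i}+o(1). \tag{14}$$

**Step 4: one overlap vanishes exactly.** Let $(\bar m,\theta,b)$ minimize $\mathcal E$ on $\mathcal B_{\rm p}$. Take any trial that is good at $(\bar m,0,b)$. By (11), its $\Psi$ is uniformly strongly convex in $\theta$ on $\mathcal B_{\rm p}$ for large $\alpha$. It is also even in $\theta$. Taking the supremum over these trials gives
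$$\mathcal E(\bar m,\theta,b)\ge\mathcal E(\bar m,0,b)+c'\alpha\theta^2 .$$
Hence $\theta=0$. The same argument gives $m=0$ on $\mathcal B_{\rm s}$. The bounds $|m|\ge\sigma$ and $|\theta|\ge1$ follow from the positions of the wells.

**Step 5: the branches cross once.** Let $|\alpha'-\alpha|\le1$. At a minimizer for $\alpha$, take a trial that is good for $\alpha'$. By (10), (13) and (14),
$$\Psi=R_i+\frac{\mathsf H_ib^2}2-\frac{b\sqrt{\mathsf G_i}}{2\sqrt\alpha}+o(1/\alpha)=R_i+o(1/\alpha).$$
The difference $e_i(\alpha')-e_i(\alpha)$ is at most the supremum of $(\alpha'-\alpha)\Psi$ over these trials. Exchanging $\alpha$ and $\alpha'$, we find that $e_i$ is Lipschitz, with $e_i'=R_i+o(1/\alpha)$ almost everywhere. Therefore
$$e_{\rm s}-e_{\rm p}=\mathsf K-\alpha\delta+\mathsf r(\alpha),\qquad
2\mathsf K=\tilde\lambda(\mathsf n_{\rm s}-\mathsf n_{\rm p})-\Big(\frac{\mathsf G_{\rm s}}{\mathsf H_{\rm s}}-\frac{\mathsf G_{\rm p}}{\mathsf H_{\rm p}}\Big),$$
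where $|\mathsf r|+\alpha|\mathsf r'|\to0$.

Define $\lambda_\star$ by $\mathsf K=0$ at $c=c_\infty$. By the table, $8\lambda_\star/\sigma^6\to(3.75-3.6)/1.5=1/10$ as $\sigma\to0$.

Let $\lambda\ne\lambda_\star$. Choose $\alpha_0$ so large that the preceding steps apply and $|\mathsf r|+\alpha|\mathsf r'|<|\mathsf K|/2$ on $[\alpha_0,\infty)$. Then
$$\frac{e_{\rm s}-e_{\rm p}}\alpha=\frac{\mathsf K+\mathsf r}\alpha-\delta$$
is strictly monotone on $[\alpha_0,\infty)$ and tends to $-\delta$. For $\omega$ close to $\omega_\infty$, it has the sign of $\mathsf K$ at $\alpha_0$.

The hypothesis $(\lambda-\lambda_\star)(\omega_\infty-\omega)>0$ means $\mathsf K\delta>0$. So there is exactly one zero $\alpha_c$, which proves parts 1 and 2.

Finally, $\alpha_c\delta\to\mathsf K$ as $\omega\to\omega_\infty$. At $c_\infty$, $\mathsf K$ is proportional to $\lambda-\lambda_\star$, with a coefficient asymptotic to $6/\sigma^6$. The derivative of $\delta$ in $\omega$ is asymptotic to $-6\gamma/\sigma^2$. This proves part 3. ∎
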